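# The Cost of Hierarchy in Networks of Stochastic Evidence Accumulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much certainty is lost when a network of $n$ drift-diffusion evidence accumulators, coupled through fixed nonnegative weights, has only small strongly connected components. The loss is the ratio of the average node variance at a deadline to the variance of a centralized accumulator. Strongly connected networks can bring this ratio arbitrarily close to one. We prove that for acyclic networks and a known deadline, its smallest possible value is of order $\log^3 n/\log\log n$. The lower bound allows any acyclic topology and arbitrarily large weights. It is matched by an explicit network in which each unit listens to at most two others. More generally, suppose that every strongly connected component has at most $s$ nodes, that $m=n/s$ is large, and that the deadline is known up to a factor $\rho\le m^{1/2-\epsilon}$, for a fixed $\epsilon>0$. Then the optimal worst-case ratio is of order $\rho\log^3m/\log(\rho\log m)$. In acyclic networks, one neighbor per unit forces a ratio of order at least $\sqrt n$, while negative weights reduce the optimum to order $\log n$.

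## I. Introduction

In many groups that collect evidence, information travels in one direction. Sensors report to relays, followers watch leaders, and one layer of neurons drives the next. A unit early in such a hierarchy cannot benefit from what later units observe. It may nevertheless influence all of them, so its errors limit the certainty of the entire group.

Poulakakis, Scardovi and Leonard [1] studied certainty in networks of drift-diffusion models (DDMs), a standard description of two-alternative decisions [2]. They showed that the variance of each unit at time $t$ lies between the centralized value $\sigma^2t/n$ and the isolated value $\sigma^2t$. For strongly connected digraphs with normal Laplacians, every variance stays within a constant of the centralized value, and information centrality ranks these constants. Their only examples without strong connectivity are two acyclic stars. In the exploding star, the center is almost optimal and all other units are isolated. In the imploding star, adding units helps nobody. These examples leave open whether some hierarchy can make most of its members nearly as certain as a centralized accumulator.

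The present paper answers this question up to constant factors. Let $\Gamma$ be the average node variance at a known deadline, divided by the centralized variance. For acyclic networks with nonnegative weights, the results of [1] lead quickly to a lower bound of order $\log n$ and an upper bound of order $\sqrt n$ on the optimal $\Gamma$; see Section IV-A. We prove that the correct order is
$$\frac{\log^3n}{\log\log n}.$$
Thus, a hierarchy can do far better than the stars suggest, but not as well as a count of the available observations would allow. Small feedback loops do not change the answer. If strongly connected components have at most $s$ nodes and $n/s$ is large, the same formula holds with $n/s$ in place of $n$.

The closest later work is [3]. Under mild connectivity assumptions, it shows that only balanced digraphs keep the variances within a constant of the centralized value for all time. That result concerns a fixed network as $t\to\infty$, and does not limit networks tuned to a finite deadline. Speed and accuracy on undirected graphs are analyzed in [4]. Scaling laws for steady-state variance appear in [5] for lattices with local feedback, and in [6] for strings of vehicles, where a one-directional strategy gives order $\sqrt n$. These laws assume local interactions. Our lower bound restricts neither the range nor the strength of the interactions.

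Related questions have been asked for observations made once. Small influential groups obstruct the wisdom of crowds in the limit [7] and in finite time [8]. Information loss in feedforward networks is studied in [9] for optimal estimators, and in [10] for regression learners. In our setting noise enters continuously at every node. We know of no earlier determination of the optimal finite-horizon variance in this setting.

The main difficulty is that the Laplacian of a hierarchy can be far from normal, so that its eigenvalues do not determine the variances. We instead bound the growth of its resolvent and apply an argument of Phragmén–Lindelöf type. Combining these two tools is classical in the theory of nonselfadjoint operators [11]. The quantitative form needed here is Lemma 2.

Section II describes the model, and Section III defines the loss of a network. Section IV states the main result and proves the lower bound. Section V constructs matching networks. Section VI examines three variations of the problem, and Section VII concludes.

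## II. Model

### A. Networks of Interconnected DDMs

As in [1], the state of unit $k\in\{1,\dots,n\}$ obeys
$$dx_k=\Big[\beta+\sum_{j\ne k}\alpha_{kj}(x_j-x_k)\Big]dt+\sigma\,dW_k,\qquad x_k(0)=0, \tag{1}$$
where $W_1,\dots,W_n$ are independent standard Wiener processes and $\sigma>0$. The weights $\alpha_{kj}$ are constant. They are nonnegative everywhere except in Section VI-C. If $\alpha_{kj}\neq0$, the digraph $\mathcal G$ has an edge $(k,j)$, and we say that $k$ *listens to* its *neighbor* $j$. A *component* always means a strongly connected component.

The Laplacian $L$ has off-diagonal entries $-\alpha_{kj}$ and zero row sums. Put $P_t=e^{-Lt}$. By [1, Prop. 2, Lemma 1], the state $x_k(t)$ is Gaussian with mean $\beta t$, and
$$\operatorname{Var}(x_k(t))=\sigma^2\int_0^t\sum_j(P_\tau)_{kj}^2\,d\tau\in\Big[\frac{\sigma^2t}{n},\ \sigma^2t\Big]. \tag{2}$$
The variance therefore determines the accuracy of a decision based on the sign of $x_k(t)$.

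### B. Notation and Basic Properties

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for a vector of ones. Logarithms are natural unless a base is shown. Define
$$V(t):=\int_0^t\|P_\tau\|_F^2\,d\tau=\frac1{\sigma^2}\sum_k\operatorname{Var}(x_k(t)).$$

The matrix $P_t$ is the transition matrix of the Markov chain $X_t$ that jumps from $k$ to $j$ at rate $\alpha_{kj}$. We call this chain the *walk*. For a set $Z$ of nodes, let $L_Z$ be the corresponding principal submatrix of $L$, and put
$$U(Z):=\int_0^1\|e^{-L_Zt}\|_F^2\,dt.$$

**Proposition 1.**

(i) If $Z_1,\dots,Z_p$ are disjoint, then $\sum_jU(Z_j)\le V(1)$.

(ii) If $X_0$ is uniformly distributed and $\psi$ takes values in $[0,1]$, then
$$\mathbb E\,\psi(X_t)\le\|P_t\|\Big(\frac1n\sum_k\psi(k)\Big)^{1/2}.$$

*Proof.* The entry $(e^{-L_Zt})_{kj}$ is the probability that the walk from $k$ is at $j$ at time $t$ and has not left $Z$. It lies between $0$ and $(P_t)_{kj}$, which gives (i). For (ii), use $\mathbb E\,\psi(X_t)=\mathbf 1^{\mathsf T}P_t\psi/n$ and $\psi^2\le\psi$. ∎

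## III. Network Loss

We define the *loss* of a network at time $t>0$ by
$$\Gamma(t):=\frac{\frac1n\sum_k\operatorname{Var}(x_k(t))}{\sigma^2t/n}=\frac{V(t)}t\in[1,n].$$
On average, the units have the variance that $n/\Gamma(t)$ fully pooled accumulators would have.

Suppose that the deadline is known to lie between $T$ and $\rho T$, where $\rho\ge1$. Let
$$\Gamma^*(n,s,\rho):=\inf_{\mathcal G}\ \sup_{T\le t\le\rho T}\Gamma(t),$$
where the infimum is over weighted digraphs on $n$ nodes whose components have at most $s$ nodes, $1\le s\le n$. The case $s=1$ is that of acyclic networks. The case $\rho=1$ is that of a known deadline. We allow $\rho=\infty$, meaning all $t\geq T$.

Multiplying all weights by $g$ replaces $\Gamma(t)$ by $\Gamma(gt)$. Hence $\Gamma^*$ does not depend on $T$, and **we take $T=1$ throughout.**

*Remark 1.* If $\mathcal G$ is strongly connected and balanced, then $P_t\to\mathbf 1\mathbf 1^{\mathsf T}/n$, and so $\Gamma(t)\to1$. Large weights then give $\Gamma^*(n,n,\rho)=1$ for every $\rho$.

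## IV. The Cost of Hierarchy

### A. Motivation

Number the nodes of an acyclic network so that each listens only to earlier ones. Row $k$ of $P_t$ sums to one and has at most $k$ nonzero entries. As in the lower bound of (2), its squared norm is at least $1/k$. Therefore
$$\Gamma(t)\ge\sum_{k=1}^n\frac1k\ge\log n. \tag{3}$$

For an upper bound, superpose the two stars of [1]. Choose $a=\lceil\sqrt n\rceil$ leaders who listen to nobody. Let every other unit listen to each leader with weight $n/a$. The row of $P_t$ belonging to a follower has squared norm at most $e^{-2nt}+1/a$. Thus, for all $t\ge1$,
$$\Gamma(t)\le a+\frac{n-a}{a}+\frac12\le2\sqrt n+\frac12. \tag{4}$$

To improve on (4), the walk must remain spread out until the deadline while it moves toward the leaders. The proof below shows that a small loss keeps the walk moving through rapidly updating nodes for a time much longer than the deadline. It then shows that each unit of this time costs order $\log^2n$ in variance.

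### B. Main Result

**Theorem 1.** For every $\epsilon\in(0,1/2)$ there are constants $c,C,m_0>0$ such that, whenever $m:=n/s\ge m_0$ and $1\le\rho\le m^{1/2-\epsilon}$,
$$c\,\frac{\rho\log^3m}{\log(\rho\log m)}\ \le\ \Gamma^*(n,s,\rho)\ \le\ C\,\frac{\rho\log^3m}{\log(\rho\log m)}. \tag{5}$$
For $s=1$, the upper bound is achieved by a network in which every node has at most two neighbors. In particular,
$$\Gamma^*(n,1,1)=\Theta\Big(\frac{\log^3n}{\log\log n}\Big).$$

*Remark 2.* Apply the theorem with $\rho=1$ and with $s$ equal to the size of the largest component. Any network with $\Gamma(1)\le K$ then has a component with at least
$$n\exp\big(-C'(K\log 2K)^{1/3}\big)$$
nodes, where $C'$ is an absolute constant. In particular, bounded loss at even one deadline requires a component containing a fixed fraction of the network.

### C. Proof of the Lower Bound

We begin with two analytic lemmas, proved in the Appendix. The first is a form of Carleman's resolvent inequality; see [12, Ch. XI].

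**Lemma 1.** If a complex square matrix $B$ has spectral radius at most $1/2$, then
$$\log\|(I-B)^{-1}\|\le\tfrac12+\tfrac32\|B\|_F^2.$$

For $r>0$, let $\mathcal B(r):=\{x+iy:0\le x\le r,\ |y|\le r\}$.

**Lemma 2.** Let $J\ge1$ be an integer, $x_0>0$, and $r_0\ge2\cdot9^Jx_0$. Let $w\ge0$ be continuous on $\mathcal B(r_0)$ and subharmonic in its interior. Let $h>0$ be continuous on $[-r_0,r_0]$. Suppose that
$$w(z)\le|z-iy|^2h(y)\qquad\text{for all }z\in\mathcal B(r_0),\ |y|\le r_0. \tag{6}$$
Then, with $c_0=10^{-6}$,
$$\int_{-r_0}^{r_0}h(y)\,dy\ge c_0J^2\,\frac{w(x_0)}{x_0}.$$

Call a nonempty set $Z$ *retentive* if the walk, started uniformly in $Z$, stays in $Z$ throughout $[0,1]$ with probability at least $1/m$. The next lemma gives the cost of retaining the walk without any slow mode.

**Lemma 3.** Fix $\delta\in(0,1)$, let $\Omega=m^\delta$, and let $m$ be sufficiently large in terms of $\delta$. Suppose that $Z$ is retentive and that all eigenvalues of $L_Z$ have real part at least $\Omega$. Then
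$$U(Z)\ge c_1\log^2\Omega,$$
where $c_1>0$ is an absolute constant.

*Proof.* Write $Q=L_Z$ and $U=U(Z)$. We may assume that $U\le m/2$. Then $\|e^{-Qt_1}\|^2\le m$ for some $t_1\in[1/2,1]$. Put $\gamma=\log(4m)$. For an integer $j\geq0$ and $t\in[jt_1,(j+1)t_1]$, submultiplicativity gives
$$e^{-\gamma t}\|e^{-Qt}\|_F\le2^{-j}\|e^{-Q(t-jt_1)}\|_F. \tag{7}$$

For $\operatorname{Re}z<\Omega$, define
$$R(z):=\big(Q+(\gamma-z)I\big)^{-1}=\int_0^\infty e^{(z-\gamma)t}e^{-Qt}\,dt,$$
and put $h(y):=\|R(iy)\|_F^2$. By (7), Cauchy–Schwarz and Plancherel's theorem,
$$h(y)\le4U\le2m,\qquad\int_{\mathbb R}h(y)\,dy\le2\pi\cdot\tfrac43U\le9U. \tag{8}$$

Let $r_0=\Omega/5$, $z\in\mathcal B(r_0)$ and $|y|\le r_0$. Then $|z-iy|\le\Omega/2$, so $B=(z-iy)R(iy)$ has spectral radius at most $1/2$. Since $R(z)=(I-B)^{-1}R(iy)$, Lemma 1 and (8) give
$$\log\|R(z)\|\le\tfrac12+\tfrac12\log(2m)+\tfrac32|z-iy|^2h(y)\le\gamma+\tfrac32|z-iy|^2h(y).$$
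The function $f(z)=\mathbf 1^{\mathsf T}R(z)\mathbf 1/|Z|$ is analytic, and $|f(z)|\le\|R(z)\|$. Hence
$$w:=\max\{0,\ \log|f|-\gamma\}$$
is continuous and subharmonic, and satisfies (6) with $\frac32h$ in place of $h$.

The quantity $\mathbf 1^{\mathsf T}e^{-Qt}\mathbf 1/|Z|$ is the probability of staying in $Z$ until time $t$. It is nonnegative for all $t$, and at least $1/m$ on $[0,1]$. Take $x_0=10\gamma$, which is less than $r_0$ for large $m$. By Jensen's inequality,
$$f(x_0)\ge\frac1m\int_0^1e^{9\gamma t}dt\ge\frac{e^{9\gamma/2}}m.$$
Thus $w(x_0)\ge5\gamma/2=x_0/4$.

Let $J$ be the largest integer with $9^J\le\Omega/(100\gamma)$. For large $m$, we have $J\ge\frac13\log\Omega$. Lemma 2 and (8) now yield $\frac32\cdot9U\ge c_0J^2/4$, which proves the claim. ∎

It remains to find many disjoint sets to which Lemma 3 applies. Fix a network whose components have at most $s$ nodes, and put
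$$M:=\sup_{1\le t\le\rho}\Gamma(t),\qquad\delta:=\epsilon/4,\qquad\Omega:=m^\delta.$$
We may assume that
$$M\le\rho\log^3m, \tag{9}$$
since otherwise the lower bound in (5) holds. In the next two lemmas, $m$ is sufficiently large in terms of $\epsilon$.

The first lemma extends control of $P_t$ beyond the last deadline. Matrix norms are used in a similar way in [8] to pass from one step to several.

**Lemma 4.** There is a time $H$ such that
$$\frac{\delta\rho\log m}{8\log(\rho\log m)}\le H\le\rho\log m,\qquad\int_0^H\|P_t\|\,dt\le H\sqrt{2M\Omega}.$$

*Proof.* Since $V(\rho)\le M\rho$, there is $t_0\in[\rho/2,\rho]$ with $\|P_{t_0}\|_F^2\le2M$. Put
$$q=1+\Big\lfloor\frac{\log\Omega}{\log2M}\Big\rfloor,\qquad H=qt_0.$$
For $0\le j<q$,
$$\int_{jt_0}^{(j+1)t_0}\|P_t\|^2dt\le(2M)^jV(t_0)\le(2M)^{j+1}t_0\le2M\Omega\,t_0.$$
Summing over $j$ and applying Cauchy–Schwarz gives the integral bound. The bounds on $H$ follow from $2\le2M\le(\rho\log m)^4$. ∎

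**Lemma 5.** There are at least $H/8$ disjoint retentive sets $Z$ for which all eigenvalues of $L_Z$ have real part at least $\Omega$.

*Proof.* We remove the nodes responsible for slow modes, group the others, and count the groups by following the walk.

*Step 1: Removing slow modes.* Call a component $\mathcal C$ *slow* if $L_{\mathcal C}$ has an eigenvalue with real part less than $\Omega$. In that case $\|e^{-L_{\mathcal C}t}\|_F\ge e^{-\Omega t}$, so $U(\mathcal C)\ge1/(3\Omega)$. By Proposition 1(i) and $V(1)\le M$, there are at most $3M\Omega$ slow components. Their union $\mathcal S$ therefore satisfies
$$|\mathcal S|\le3M\Omega s. \tag{10}$$

Call $k\in\mathcal S$ a *trap* if the walk from $k$ stays in its component throughout $[0,1/\Omega]$ with probability greater than $1/e$. Delete the traps from every component, and call each nonempty remainder a *cell*.

For every cell $D$, the eigenvalues of $L_D$ have real part at least $\Omega$. This holds by definition if the component is not slow. If it is slow, the nonnegative matrix $e^{-L_D/\Omega}$ has row sums at most $1/e$, and hence spectral radius at most $1/e$.

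Order the components so that every edge between two of them leads to the later one. If $Z$ is a union of cells, then $L_Z$ is block triangular in this order. Its eigenvalues therefore also have real part at least $\Omega$.

*Step 2: Grouping the cells.* Scan the cells in order, collecting them until their union is retentive. Call this union $Z_1$, and start again with the next cell. This produces disjoint retentive sets $Z_1,\dots,Z_p$, where $p\ge0$, and a remainder $A_{p+1}$. Write $Z_j=A_j\cup D_j$, where $D_j$ is the last cell collected. Each of $A_1,\dots,A_{p+1}$ is empty or not retentive.

Call the $2p+1$ sets $A_1,D_1,\dots,A_p,D_p,A_{p+1}$ the *parts*. The walk can visit them only in this order. For a node $k$ in a part, let $\psi(k)$ be the probability that the walk from $k$ stays in that part throughout $[0,1]$. Put $\psi=0$ on the traps. Then
$$\sum_k\psi(k)\le\sum_j\frac{|A_j|}m+\sum_j|D_j|\le(p+1)s. \tag{11}$$

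*Step 3: Counting.* Start the walk uniformly. For every $t\in[0,H-2]$, at least one of the following happens during $[t,t+1]$:

(a) the walk visits a trap;

(b) the walk stays in one part;

(c) the walk jumps from one part to another.

After its first visit to a trap in this interval, the walk spends the next $1/\Omega$ time units in $\mathcal S$ with probability at least $1/e$. By the strong Markov property, Proposition 1(ii) and (10),
$$\mathbb P(\mathrm a)\le e\Omega\int_t^{t+2}\mathbb P(X_\tau\in\mathcal S)\,d\tau\le e\Omega\sqrt{\frac{3M\Omega}m}\int_t^{t+2}\|P_\tau\|\,d\tau.$$
By the Markov property, Proposition 1(ii) and (11),
$$\mathbb P(\mathrm b)=\mathbb E\,\psi(X_t)\le\|P_t\|\sqrt{\frac{p+1}m}.$$
Every trajectory has at most $2p$ jumps between parts. The set of $t$ for which (c) occurs thus has measure at most $2p$.

Integrating over $t\in[0,H-2]$ and using Lemma 4, we obtain
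$$H-2\le2p+H\bigg(\frac{14M\Omega^2}{\sqrt m}+\sqrt{\frac{2M\Omega(p+1)}m}\bigg). \tag{12}$$
If $p>H$, we are done. Otherwise $p+1\le2\rho\log m$. By (9) and $\rho\le m^{1/2-\epsilon}$, the expression in parentheses is then at most $16m^{-\epsilon/2}\log^3m$. This is less than $1/2$ for large $m$, and so (12) gives $p\ge H/4-1$.

Finally, the lower bound on $H$ in Lemma 4 tends to infinity with $m$, uniformly in $\rho\geq1$. Hence $H\ge8$ and $p\ge H/8$. ∎

*Proof of the lower bound in Theorem 1.* By Proposition 1(i) and Lemmas 3–5,
$$M\ge V(1)\ge\frac H8\,c_1\log^2\Omega\ge\frac{c_1\delta^3}{64}\cdot\frac{\rho\log^3m}{\log(\rho\log m)}.\qquad∎$$

## V. A Class of Order-Optimal Graphs

### A. Acyclic Networks With Two Neighbors per Node

The construction superposes a directed path and the binary indexed tree of Fenwick [13]. The tree spreads the walk, and the path keeps the graph nearly balanced.

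Let $n\ge2$ and $\ell=\lfloor\log_2n\rfloor+1$. The *level* of node $k$ is $\lfloor\log_2k\rfloor\in\{0,\dots,\ell-1\}$. Let $d(k)$ be the largest power of two dividing $k$, and put $k'=k-d(k)$. If $k$ is not a power of two, then $k'$ has the same level as $k$.

*Tree edges.* Each node $k$ at level $i$ that is not a power of two listens to $k'$ with weight $2^i/\ell$.

For $1\le j<n$, let $\omega_j$ be the total weight of the tree edges with $k'\le j<k$. If $j$ has level $i$, all these edges lie in level $i$. There is at most one for each value of $d(k)\in\{1,2,\dots,2^{i-1}\}$. Hence $\omega_j\le i2^i/\ell<j$.

*Path edges.* Node $j+1$ listens to $j$ with weight $j-\omega_j$. Weights are added when a path edge coincides with a tree edge.

The resulting graph is acyclic, and each node has at most two neighbors. Let $L_0$ be its Laplacian.

**Lemma 6.** For all $t>0$,
$$\|e^{-L_0t}\|_F^2\le e^t\big(\ell+\min\{n,\ 2\ell^2/t\}\big).$$

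*Proof.* The total weight of the edges from $\{j+1,\dots,n\}$ to $\{1,\dots,j\}$ is exactly $j$, for $0\le j<n$. Subtracting the weights of consecutive cuts gives $\deg_{\rm in}(k)-\deg_{\rm out}(k)=1$ for $k<n$. At $k=n$, this difference is negative.

Let $S$ be the Laplacian of the undirected graph with weights $\alpha_{kj}+\alpha_{jk}$, which is twice the Laplacian of the mirror graph of [1]. Then
$$L_0+L_0^{\mathsf T}=S+\operatorname{diag}(\deg_{\rm out}-\deg_{\rm in})\succeq S-I.$$
Bernstein's inequality [14] states that $\operatorname{tr}(e^Ae^{A^{\mathsf T}})\le\operatorname{tr}e^{A+A^{\mathsf T}}$ for every real square matrix $A$. If $0\le\nu_1\le\dots\le\nu_n$ are the eigenvalues of $S$, it follows that
$$\|e^{-L_0t}\|_F^2\le e^t\sum_je^{-\nu_jt}. \tag{13}$$

To bound these eigenvalues, fix an integer $b\ge0$. In level $i$, call the multiples of $2^{\max\{i-b,0\}}$ *roots*. There are at most $\ell2^b$ roots in total. Let $f$ be a real vector that vanishes on them.

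Consider a node $k$ at level $i$ that is not a root, so that $i>b$. The chain $k,k',k'',\dots$ reaches a root within that level. The numbers $d(j)$ at the nodes $j$ preceding this root are distinct powers of two, with sum less than $2^{i-b}$. By Cauchy–Schwarz,
$$f(k)^2\le2^{i-b}\sum_j\frac{(f(j)-f(j'))^2}{d(j)},$$
where the sum is over those nodes. A node $j$ occurs in the chain of $k$ only if $j\le k<j+d(j)$, hence for at most $d(j)$ values of $k$. Sum over $k$, and recall that the tree edges in level $i$ have weight $2^i/\ell$. This gives
$$\|f\|^2\le\ell2^{-b}f^{\mathsf T}Sf.$$
By the Courant–Fischer theorem, $\nu_j\ge2^b/\ell$ whenever $j>\ell2^b$.

For $j>\ell$, choose $b$ with $\ell2^b<j\le\ell2^{b+1}$. Then $\nu_j\ge j/(2\ell^2)$. Substituting in (13) proves the lemma. ∎

**Proposition 2.** For $n\ge2$ and $1\le\rho<\infty$, let $u=\log(\rho\ell)/\rho$. The network with Laplacian $uL_0$ satisfies
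$$\sup_{1\le t\le\rho}\Gamma(t)\le\frac{10\rho\,\ell^3}{\log(\rho\ell)}.$$

*Proof.* Integrate Lemma 6 separately over $[0,1/n]$, $[1/n,1]$ and the remaining times. For every $t\ge0$,
$$\int_0^t\|e^{-L_0\tau}\|_F^2\,d\tau\le e(\ell+1+2\ell^2\log n)+3\ell^2e^t\le5\ell^3+3\ell^2e^t.$$
For the network $uL_0$ and $t\geq1$, we therefore have
$$\Gamma(t)\le\frac{5\ell^3}{u}+\frac{3\ell^2}{u}\cdot\frac{e^{ut}}{t}.$$
The function $e^{ut}/t$ is convex. It equals $\ell$ at $t=\rho$, and $(\rho\ell)^{1/\rho}\le3\ell/2$ at $t=1$. Hence $\Gamma(t)\le10\ell^3/u$ on $[1,\rho]$. ∎

### B. Networks With Larger Components

**Lemma 7.** Let $N=\lceil n/s\rceil$, and let an acyclic network on $N$ nodes have loss $\tilde\Gamma(t)$. There is a network on $n$ nodes, with components of size at most $s$, such that $\Gamma(t)\le2\tilde\Gamma(t)+\frac12$ for all $t\ge1$.

*Proof.* Divide the nodes into $N$ groups whose sizes $n_a$ differ by at most one. Then $1\le n_a\le s$ and $n_a/n_b\le2$. Let $\tilde\alpha_{ab}$ and $\tilde L$ be the weights and Laplacian of the given network. A node of group $a$ listens to each node of group $b\ne a$ with weight $\tilde\alpha_{ab}/n_b$. It listens to each other node of its own group with weight $n/n_a$. The components are then exactly the groups.

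On vectors that are constant on groups, $L$ acts as $\tilde L$. On zero-sum vectors supported in group $a$, it acts as the scalar $n+\tilde L_{aa}$. Evaluating the Frobenius norm in an orthonormal basis adapted to these subspaces gives
$$\|e^{-Lt}\|_F^2\le\sum_{a,b}\frac{n_a}{n_b}(e^{-\tilde Lt})_{ab}^2+ne^{-2nt}\le2\|e^{-\tilde Lt}\|_F^2+ne^{-2nt}.$$
Integration proves the claim. ∎

*Proof of the upper bound in Theorem 1.* For $s=1$, use Proposition 2. For general $s$, apply it on $N=\lceil m\rceil$ nodes and then use Lemma 7. In both cases $\log m\le\ell\le3\log m$ for large $m$. ∎

## VI. Variations of the Problem

### A. Unbounded Deadlines

**Proposition 3.** For all $n$ and $s$, with $m=n/s$,
$$\sqrt m\le\Gamma^*(n,s,\infty)\le8\sqrt m.$$

*Proof.* The upper bound follows from (4) and Lemma 7.

For the lower bound, the limit $P_\infty$ of $P_t$ exists, and $\Gamma(t)\to\|P_\infty\|_F^2$. Suppose that $a$ components have no outgoing edge. The rows of $P_\infty$ belonging to one such component are probability vectors supported on it. Together they contribute at least $1$ to $\|P_\infty\|_F^2$. Moreover, every row of $P_\infty$ is supported on at most $as$ nodes. Hence
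$$\|P_\infty\|_F^2\ge\max\{a,\ m/a\}\ge\sqrt m.\qquad∎$$

In particular, the lower bound in (5) fails at $\rho=\sqrt m$, so the exponent $1/2$ in Theorem 1 cannot be increased. We have not determined the exact order when $\rho=m^{1/2-o(1)}$.

### B. One Neighbor per Node

The imploding star and the directed path have at most one neighbor per node. The next result shows that the second neighbor in Section V-A is necessary.

**Proposition 4.** In an acyclic network with at most one neighbor per node, every node satisfies
$$\operatorname{Var}(x_k(t))\ge\frac{\sigma^2t}{2000\sqrt n}.$$
Consequently, $\Gamma(t)\ge\sqrt n/2000$.

*Proof.* By rescaling, take $t=1$. The walk from $k$ follows a fixed path. Its holding times are independent exponentials with means $\theta_1,\theta_2,\dots$, the last of which is infinite. Let $p_j(\tau)$ be the probability of being at the $j$th node of the path at time $\tau$. By (2), we must bound $\sum_j\int_0^1p_j^2$. Let $J$ be the first index with $\theta_1+\dots+\theta_J\ge1/4$.

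Suppose that $\theta_J\ge1/8$. By Markov's inequality, the walk reaches the $J$th node by time $1/2$ with probability at least $1/2$. It then stays for time $1/8$ with probability at least $1/e$. Thus
$$\int_0^1p_J^2\ge\Big(\int_0^1p_J\Big)^2\ge\frac1{(16e)^2}>\frac1{2000}.$$

Otherwise $1/8<\sum_{j<J}\theta_j<1/4$. Then $\Delta:=(\sum_{j<J}\theta_j^2)^{1/2}$ lies between $1/(8\sqrt n)$ and $1/4$. For $j<J$, Chebyshev's inequality puts the arrival time at the $j$th node within $2\Delta$ of its mean with probability at least $3/4$. The walk then stays for time $\theta_j\le\Delta$ with probability $1/e$.

It follows that $p_j$ has integral at least $\theta_j/4$ over a subinterval of $[0,1]$ of length at most $5\Delta$. By Cauchy–Schwarz,
$$\sum_{j<J}\int_0^1p_j^2\ge\sum_{j<J}\frac{\theta_j^2}{80\Delta}=\frac\Delta{80}\ge\frac1{640\sqrt n}.\qquad∎$$

### C. Negative Weights

Rational observers may need to weight some predecessors negatively in order to remove duplicated information [15]. The same idea makes the counting bound (3) sharp in order, and removes the need for an upper limit on the deadline.

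**Proposition 5.** Allow arbitrary real weights in (1). Every acyclic network satisfies $\Gamma(t)\ge\log n$. Some acyclic network satisfies $\Gamma(t)\le10\log_2n+11$ for all $t\ge1$.

*Proof.* The integral formula in (2) and the proof of (3) do not use the signs of the weights. This gives the lower bound.

For the construction, let $\mathbf e_k$ be the $k$th unit row vector. For $i\ge0$, put
$$F_i=\{2^i+1,\dots,2^{i+1}-1\},\qquad g_i=\sqrt{2^i-1}.$$
Let $\phi_0=0$, and let $\phi_i=g_i^{-1}\sum_{k\in F_i}\mathbf e_k$ for $i\ge1$. Define
$$y_0=\mathbf e_1,\qquad y_{i+1}=\frac{\mathbf e_{2^{i+1}}+\phi_i}{1+g_i}.$$
Each $y_i$ sums to one, is supported on $\{1,\dots,2^i\}$, and satisfies $\|y_i\|^2\le4/2^i$.

Let $\Pi$ be the infinite lower triangular matrix whose first row is $y_0$, whose rows indexed by $F_i$ all equal $y_i$, and whose row $2^{i+1}$ is
$$(1+g_i)y_{i+1}-g_iy_i=\mathbf e_{2^{i+1}}+\phi_i-g_iy_i. \tag{14}$$
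All rows sum to one. We have $y_0\Pi=y_0$ and $\phi_i\Pi=g_iy_i$, so (14) gives $y_{i+1}\Pi=y_{i+1}$. Every row is a combination of the $y_i$, and hence $\Pi^2=\Pi$.

The three terms on the right of (14) have disjoint supports, so that row has squared norm at most $6$. The rows in $F_i$ together have squared norm at most $4$. The leading $n\times n$ block $\Pi_n$ is therefore idempotent, has unit row sums, and satisfies $\|\Pi_n\|_F^2\le10(\log_2n+1)$.

Take $L=n(I-\Pi_n)$, which is lower triangular with zero row sums. Then
$$e^{-Lt}=(1-e^{-nt})\Pi_n+e^{-nt}I.$$
By convexity, $\|e^{-Lt}\|_F^2\le\|\Pi_n\|_F^2+ne^{-nt}$. Integration completes the proof. ∎

## VII. Conclusion

This paper quantified the role of strong connectivity in collective evidence accumulation. With nonnegative weights and a known deadline, the optimal loss is of order $\log^3m/\log\log m$, where $m$ is the ratio of the network size to the permitted component size and is assumed large. In the acyclic case, a path and a tree together attain this order. The optimal loss rises to order $\sqrt m$ when the deadline is unbounded. For acyclic networks it falls to order $\log n$ when negative weights are allowed. The gap between Theorem 1 and the counting bound (3) is therefore a cost of combining one-directional communication with nonnegative weights.

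## Appendix

### 1) Proof of Lemma 1

Let $\mu_j$ be the eigenvalues of $B$, and let $\varsigma_j>0$ be the singular values of $I-B$. Expanding $\|I-B\|_F^2$ and $|\det(I-B)|^2$ gives
$$\sum_j(\varsigma_j^2-1-\log\varsigma_j^2)=\|B\|_F^2-2\sum_j\operatorname{Re}\big(\mu_j+\log(1-\mu_j)\big).$$
For $|\mu|\le1/2$, we have $|\mu+\log(1-\mu)|\le|\mu|^2$. Schur triangularization gives $\sum_j|\mu_j|^2\le\|B\|_F^2$. Thus the right side is at most $3\|B\|_F^2$. Every term on the left is nonnegative, so $-1-2\log\varsigma_{\min}\le3\|B\|_F^2$. Since $\|(I-B)^{-1}\|=1/\varsigma_{\min}$, the lemma follows. ∎

### 2) Proof of Lemma 2

Write $z=x+iy$. By (6), $w$ vanishes on the imaginary axis. We may assume that $w(x_0)>0$. Define
$$\kappa(r):=\sup\{w(z)/x:\ z\in\mathcal B(r),\ x>0\}.$$
Fix $r\ge x_0$ with $18r\le r_0$. Put $v=\int_r^{2r}h$ and $\kappa=\kappa(9r)>0$. We will prove that
$$\frac1{\kappa(r)}\ge\frac1{\kappa(9r)}+\frac{c_0}v. \tag{15}$$

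*An upper bound on $\kappa$.* Some $\eta\in[r,2r]$ has $h(\eta)\le v/r$. By (6),
$$w\le(18^2+20^2)rv=724rv\qquad\text{on }\mathcal B(18r).$$
For $|y_0|\le9r$, consider the rectangle $0\le x\le9r$, $|y-y_0|\le9r$. The harmonic function
$$\frac{(y-y_0)^2+18rx-x^2}{81r^2}$$
is nonnegative on its left side, and at least $1$ on the other three sides. The maximum principle gives $w(x+iy_0)\le724rv\cdot2x/(9r)$. Hence $\kappa\le161v$.

*A deficit near the axis.* The function $g(z)=\kappa x-w(z)$ is continuous and nonnegative on $\mathcal B(9r)$, and superharmonic in its interior. Put $a=\kappa r/(200v)$, so that $0<a<r$. By (6), $w(a+i\eta)\le a^2h(\eta)$. Therefore
$$\int_r^{2r}g(a+i\eta)\,d\eta\ge\kappa ar-a^2v\ge\frac{\kappa ar}2. \tag{16}$$

*Propagating the deficit.* On the half-disk $\operatorname{Re}\zeta>0$, $|\zeta|<8r$, define the harmonic function
$$\Phi(\zeta)=\frac{\operatorname{Re}\zeta}\pi\int_r^{2r}g(a+i\eta)\Big(\frac1{|\zeta-i\eta|^2}-\frac1{36r^2}\Big)d\eta.$$
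It is nonpositive on the circular arc, where $|\zeta-i\eta|\ge6r$. It is also bounded above by the Poisson integral of $g(a+i\eta)$ restricted to $\eta\in[r,2r]$. Thus its upper limit at any point $i\eta$ of the diameter is at most $g(a+i\eta)$. The minimum principle gives $g(a+\zeta)\ge\Phi(\zeta)$ in the half-disk.

Take $\zeta=2r-a+iy$ with $|y|\le2r$. Then $\operatorname{Re}\zeta\ge r$, and $|\zeta-i\eta|^2\le20r^2$ for $\eta\in[r,2r]$. Since $\frac1{20}-\frac1{36}=\frac1{45}$, inequality (16) yields
$$g(2r+iy)\ge b:=\frac{\kappa a}{90\pi},\qquad|y|\le2r.$$
A last application of the minimum principle, on $\mathcal B(2r)$, gives
$$g(z)\ge b\,\frac{\sinh(\pi x/4r)\cos(\pi y/4r)}{\sinh(\pi/2)}.$$
On $\mathcal B(r)$, the right side is at least $bx/(5r)$. Consequently,
$$0<\kappa(r)\le\kappa-\frac b{5r}=\kappa-\frac{\kappa^2}{90000\pi v}\le\kappa\Big(1-\frac{c_0\kappa}v\Big).$$
Taking reciprocals proves (15).

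*Summing over scales.* Apply (15) with $r=9^jx_0$ for $j=0,\dots,J-1$, and let $v_j$ be the corresponding integrals. They are taken over disjoint intervals. By Cauchy–Schwarz,
$$\frac{x_0}{w(x_0)}\ge\frac1{\kappa(x_0)}\ge c_0\sum_{j=0}^{J-1}\frac1{v_j}\ge\frac{c_0J^2}{\int_{-r_0}^{r_0}h}.\qquad∎$$
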